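# A Crowd for the Price of One: Minimax Rates for Infinite-Dimensional Gaussian Mixtures via Context Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian location mixtures describe a population of signals observed in noise. In fixed dimension they can be estimated at the parametric rate up to logarithms, but the power of the logarithm grows with the dimension, and these bounds say nothing about curves. For bounded random curves whose covariance has a tail of order $\exp(-Cm^\gamma)$, $0<\gamma<1$, Delaigle and Meister placed the minimax exponent between $\gamma$ and $1/(2-\gamma)$ and left its value open. We prove that it is $1/(2-\gamma)$, and that $\gamma$ is the best exponent available to linear estimators. The proof treats the mixture as a context embedding, as in the analysis of linear transformers by Liu and Zhou. The same argument determines the minimax exponent uniformly in the dimension. It also shows that an arbitrary mixture over a compact convex set has the same exponent as a single signal from that set. These rates hold for four density losses and for empirical Bayes regret.

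## 1 Introduction

Suppose that $n$ signals are drawn from an unknown distribution and each is observed once in Gaussian noise. The observations follow a Gaussian location mixture, and estimating this mixture is the main step of nonparametric empirical Bayes [12]. For bounded signals in a fixed dimension $d$, squared Hellinger error $C_d(\log n)^{d+1}/n$ is attainable [8, 24].

This bound is uninformative once $d$ exceeds $\log n/\log\log n$, and in functional data analysis $d$ is infinite. Delaigle and Meister [5] studied that case, motivated by curves that are released with added Brownian noise to protect privacy. They assumed that the covariance beyond the first $m$ coordinates is of order $\exp(-Cm^\gamma)$. For $0<\gamma<1$ they proved an upper bound $n^{-\gamma+o(1)}$ and a lower bound $n^{-1/(2-\gamma)-o(1)}$ on the mean integrated squared error. They posed the exact rate as an open problem and suspected that the lower bound was the loose one.

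We settle the problem with an idea from the theory of attention. Liu and Zhou [17] represent a context distribution by its embedding under the attention kernel and truncate the embedding in a Hermite basis. Moments of a likelihood ratio then carry estimates from one Gaussian reference measure to a whole class of distributions, and spectral decay makes the rates independent of the dimension. A mixture density is such an embedding of its mixing distribution, and its likelihood ratio moments are bounded automatically. Liu and Zhou also use a convex hull approximation for their outer network. We apply a convex hull bound inside each Hermite degree instead, and this produces the sharp exponent.

The paper contributes the following.

- We show that the exponent in the Delaigle–Meister problem is $1/(2-\gamma)$. Their lower bound is sharp, and every linear estimator loses a power of $n$.
- We determine the exponent for bounded signals uniformly over $1\le d\le n$. It moves from $1$ to $1/2$ as $d$ passes through the powers of $\log n$.
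- We prove that mixing over a compact convex set does not change the minimax exponent. On a Sobolev ellipsoid it changes the minimax risk by at most a constant factor.
- We show that polynomial smoothness in mean square behaves differently: it never gives an exponent above $1/2$.

Section 2 sets up the model and the embedding. Section 3 states the theorems and sketches the argument, Section 4 discusses earlier work, and the appendices contain the proofs.

## 2 Gaussian Mixtures and Formulations for Noisy Curves

### 2.1 Mixtures in White Noise

Let $\mu$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$, and $|\cdot|$ for the norm of $\ell^2$ and of its Hilbert tensor powers. Fix $M>0$. Let $B=\{\theta\in\ell^2:|\theta|\le M\}$, and let $B^d$ be its intersection with the span of the first $d$ coordinates. The Borel probability measures on a set $\Theta$ are denoted by $\mathcal P(\Theta)$.

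**Definition 1.** For $\rho\in\mathcal P(B)$, the sample is $Y_i=\theta^{(i)}+Z_i$, $1\le i\le n$, where $\theta^{(i)}\sim\rho$ and $Z_i\sim\mu$ are all independent. By the Cameron–Martin formula, $Y_i$ has $\mu$-density
$$f_\rho=\int e_\theta\,d\rho(\theta),\qquad e_\theta(y)=\exp\big(\langle\theta,y\rangle-|\theta|^2/2\big).$$
The posterior mean of the signal is $\eta_\rho=\nabla f_\rho/f_\rho$, where $\nabla f_\rho=\int\theta e_\theta\,d\rho(\theta)$.

**Remark.** In [5] one observes $Y(t)=X(t)+\sigma W(t)$ on $[0,1]$, with $W$ a Wiener process and $X(0)=0$. For an orthonormal basis $(\varphi_j)$ of $L^2[0,1]$, the coordinates $\sigma^{-1}\int\varphi_j\,dY$ follow Definition 1 with $\theta_j=\sigma^{-1}\langle X',\varphi_j\rangle$. Then $f_\rho$ is the Wiener density of $Y$.

### 2.2 Losses and Minimax Risk

We consider five losses:
$$\|\hat f-f_\rho\|_2^2,\quad \big\|\hat f^{1/2}-f_\rho^{1/2}\big\|_2^2,\quad \mathrm{KL}(f_\rho\|\hat f),\quad \chi^2(f_\rho\|\hat f),\quad \int|\hat\eta-\eta_\rho|^2f_\rho\,d\mu .$$
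The first is the loss of [5]. In the next three, $\hat f$ must be a density. The last is the empirical Bayes regret: the excess squared error of a learned denoiser $\hat\eta$ over the Bayes rule on a new observation.

**Definition 2.** For $\mathcal P\subset\mathcal P(B)$, let $R_n(\mathcal P)$ be the infimum over estimators of the largest expected loss over $\rho\in\mathcal P$. Every statement about $R_n$ below holds for each of the five losses. For $\Theta\subset B$, let
$$R_n^{\rm one}(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E|\hat\theta-\theta|^2$$
be the minimax risk when all $n$ observations share one signal $\theta$.

### 2.3 Context Embedding of a Mixing Distribution

Let $I_k$ be the isometry from symmetric $k$-tensors onto the Hermite polynomials of degree $k$ in $L^2(\mu)$. It is normalized so that $e_\theta=\sum_k I_k(\theta^{\otimes k})/\sqrt{k!}$; see [10].

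**Definition 3.** The degree-$k$ component of the embedding of $\rho$ is
$$c_k(\rho)=\frac1{\sqrt{k!}}\int\theta^{\otimes k}\,d\rho(\theta),$$
so that $f_\rho=\sum_kI_k(c_k(\rho))$. We compare embeddings by
$$\Delta(\rho,\rho')^2=\sum_{k\ge1}6^k|c_k(\rho)-c_k(\rho')|^2=\iint e^{6\langle\theta,\theta'\rangle}\,d(\rho-\rho')(\theta)\,d(\rho-\rho')(\theta').$$

**Remark.** The kernel in the last integral is the softmax similarity. In finite dimension, $\nabla f_\rho$ is the embedding $\int k(\cdot,x)x\,d\rho(x)$ of [17] up to a factor depending only on the query. The posterior mean $\eta_\rho$ is the corresponding normalized attention.

## 3 Main Results

Constants $c,C$ may change from line to line. They may depend on $M$, on the class and on fixed exponents, but never on $n$, $d$ or a degree. Assumption 1 is in force throughout, while Assumptions 2 and 3 are alternatives.

**Assumption 1.** The distribution $\rho$ is supported on $B$.

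**Assumption 2.** For every $m\ge1$, $\int\sum_{j>m}\theta_j^2\,d\rho\le\psi(m)$. For constants $C_1,C_2>0$, we call this class $\mathcal E_\gamma$ when $\psi(m)=C_1e^{-C_2m^\gamma}$, and $\mathcal M_\alpha$ when $\psi(m)=C_1m^{-2\alpha}$.

**Assumption 3.** The distribution $\rho$ is supported on a known compact convex set $\Theta\subset B$ with more than one point.

**Remark.** Let $\Gamma=\int\theta\otimes\theta\,d\rho$, and let $\Gamma_{>m}$ be its block with indices above $m$. The class $\mathcal E_\gamma$ bounds the trace of this block, while the condition in [5] bounds its Hilbert–Schmidt norm. Since
$$\Gamma_{m+1,m+1}\le\|\Gamma_{>m}\|_{\rm HS}\le\operatorname{tr}\Gamma_{>m},$$
each condition implies the other after a change of $C_1,C_2$. The exponents below do not depend on these constants.

### 3.1 Estimation under Covariance Decay

An estimator is *linear* if $\hat f=n^{-1}\sum_i\Phi(Y_i)$ for a measurable $L^2(\mu)$-valued map $\Phi$, which may depend on $n$. Series estimators with deterministic tuning parameters are linear.

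**Theorem 1.**

(a) For $0<\gamma\le1$,
$$R_n(\mathcal E_\gamma)=n^{-\frac1{2-\gamma}+o(1)}.$$

(b) For $0<\gamma<1$, the minimax squared $L^2(\mu)$ risk of linear estimators over $\mathcal E_\gamma$ is $n^{-\gamma+o(1)}$.

(c) For $\alpha>0$,
$$R_n(\mathcal M_\alpha)=n^{-\min\{\frac12,\frac{2\alpha}{2\alpha+1}\}+o(1)}.$$

**Remark.** For the $L^2$ loss, the lower bound in (a) and the upper bound in (b) are due to [5]. We include proofs of both. The opposite bounds resolve their problem. At $\gamma=1/2$, for example, the attainable rate improves from $n^{-1/2}$ to $n^{-2/3}$. As $\gamma\to0$, the linear exponent tends to $0$ while the optimal one stays above $1/2$.

### 3.2 Estimation in Growing Dimension

**Theorem 2.** Let $\gamma(n,d)=\log\log n/\log\max\{d,\log n\}$.

(a) Uniformly over $1\le d\le n$,
$$R_n(\mathcal P(B^d))=n^{o(1)}\Big(\frac dn\Big)^{\frac1{2-\gamma(n,d)}}.$$

(b) For fixed $a\in(0,1]$ and large $n$, uniformly over $n^a\le d\le n$,
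$$R_n(\mathcal P(B^d))\asymp\sqrt{d/n}.$$

**Remark.** The rate is $n^{-1+o(1)}$ exactly when $d\le(\log n)^{1+o(1)}$. At $d=(\log n)^b$ with $b>1$, the exponent is $b/(2b-1)$. For fixed $d$, the known bounds with explicit logarithms are more precise than (a).

### 3.3 Mixtures over a Convex Set

**Theorem 3.**

(a) Under Assumption 3, $R_n(\mathcal P(\Theta))\ge cR_n^{\rm one}(\Theta)$. Conversely, if $R_n^{\rm one}(\Theta)=O(n^{-s})$ with $0<s<1$, then $R_n(\mathcal P(\Theta))=O(n^{-s'})$ for every $s'<s$. Hence
$$\limsup_{n\to\infty}\frac{\log R_n(\mathcal P(\Theta))}{\log n}=\limsup_{n\to\infty}\frac{\log R_n^{\rm one}(\Theta)}{\log n}.$$

(b) For $\alpha>0$ and $\Theta_\alpha=\{\theta:\sum_jj^{2\alpha}\theta_j^2\le M^2\}$,
$$R_n(\mathcal P(\Theta_\alpha))\asymp n^{-\frac{2\alpha}{2\alpha+1}}.$$

**Remark.** The rate in (b) is Pinsker's rate for one curve observed $n$ times [20]. Here each of $n$ different curves is observed once, and nothing is assumed about their distribution except its support. For $\alpha>1/2$, Theorem 1(c) shows that the support condition cannot be relaxed to Assumption 2.

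### 3.4 Proof Sketch

The likelihood ratio $f_\rho$ and its inverse have moments of every order under $\mu$, with bounds that do not involve the dimension. Hölder's inequality and hypercontractivity therefore reduce each loss to the estimation of the tensors $c_k(\rho)$, at a cost of $C^k$ in degree $k$. Only degrees $k=O(\log n/\log\log n)$ matter, so this cost is $n^{o(1)}$.

In dimension $d$, there are two bounds on the error in degree $k$. Counting coefficients gives about $\binom{d+k-1}{k}/n$. Using that $c_k(\rho)$ is an average of rank-one tensors gives about $\sqrt{d/(n\,k!)}$. For $d=(\log n)^{1/\gamma}$ and $A=(\log n)^k$, these are
$$A^{1/\gamma-1}/n\qquad\text{and}\qquad(An)^{-1/2}$$
up to factors $n^{o(1)}$. They cross at the value $n^{-1/(2-\gamma)}$. The lower bounds use distributions carried by graphs of Boolean functions.

For a convex set, we split the signal into blocks of controlled dimension and Gaussian width. Both quantities behave well under tensor products, and neither changes under convex hulls. Each degree then inherits the entropy exponent of $\Theta$, and the factor $1/\sqrt{k!}$ makes the sum over degrees converge.

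## 4 Related Works and Discussions

### 4.1 Gaussian Mixtures and Empirical Bayes

Rates in fixed dimension are given in [8, 12, 13, 24], and approximation by finite mixtures is studied in [19]. With a bounded number of atoms, the squared Hellinger rate in high dimension is $d/n$ [6]. Theorem 2 shows what changes when the number of atoms is unrestricted.

Upper bounds of order $n^{-1/2}$ for convex hulls of densities go back to [15, 23]. The upper bound in Theorem 2(b) is of that kind. The minimax rate is characterized by local entropy in [11], and Lee and Ma [14] recently proved dimension-free comparisons between the Hellinger, KL and $\chi^2$ losses. Such comparisons do not evaluate the entropy, which is the main task here. To our knowledge, the gap in [5] had remained open and Theorems 2 and 3 are new.

### 4.2 Context Embeddings and Moment Tensors

From [17] we take the embedding, its Hermite truncation, and the change of measure through likelihood ratio moments. Their Example 2 verifies such a moment condition for Gaussian convolutions in finite dimension. Their use of spectral decay builds on [7].

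The exponential kernel formula for inner products of Gaussian mixtures is classical [9]. Comparisons between divergences and moment tensors appear in [1, 6]. Our oracle inequality combines selection from a net [2], median-of-means estimates [18], and the Yang–Barron form of Fano's method [26].

### 4.3 Entropy of Convex Hulls

A subset of a Hilbert space with entropy $\epsilon^{-p}$, $p>2$, has a convex hull with entropy of the same order. For $p<2$, the entropy of the hull can be $\epsilon^{-2}$ up to logarithms [3]. General convex hull bounds therefore stop at the exponent $1/2$, and the substance of Theorem 3 lies above that value. The related question of how Kolmogorov widths behave under holomorphic maps is treated in [4].

### 4.4 Conclusion

We have determined the minimax exponents of bounded Gaussian mixtures under covariance decay, in growing dimension, and over compact convex sets. Except in Theorems 2(b) and 3(b), factors $n^{o(1)}$ remain undetermined. Our estimator knows the class and searches over nets. We do not know whether the exponent $1/(2-\gamma)$ can be reached in polynomial time.

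## Appendix A. Proof Details

Throughout, $n\ge16$, $L=\log n$ and $K=\lceil2L/\log L\rceil$. For each fixed $C$,
$$C^K=n^{o(1)},\qquad K!=n^{2-o(1)},\qquad \max_{k\le K}L^k/k!=n^{o(1)}.\tag{1}$$
The last relation holds because, for large $n$, the maximum is at most $(eL/K)^K\le(e\log L)^K$.

Let $N(A,\epsilon)$ be the covering number of $A$ by closed balls with arbitrary centers, and put
$$[A]_p=\sup_{\epsilon>0}\epsilon\,(\log N(A,\epsilon))^{1/p}.$$
For a class $\mathcal P$, let $\mathcal T_k=\{\int\theta^{\otimes k}d\rho:\rho\in\mathcal P\}$ and $\mathcal C_k=\mathcal T_k/\sqrt{k!}$. Lemmas 3, 4 and 5 are proved in Appendices B and D and do not depend on this appendix.

### A.1 Oracle Inequality: Sampling Error for the Embedding

Define
$$\Psi_n(\mathcal P)=\sum_{k=1}^K18^k\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{\log N(\mathcal C_k,\epsilon)+L}{n}\Big\}.$$

**Proposition 1.** The following hold for every $\mathcal P\subset\mathcal P(B)$, with constants depending only on $M$.

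(a) $R_n(\mathcal P)\le C\Psi_n(\mathcal P)$.

(b) There is a constant $C_*$ with the following property. Let $\mathcal Q\subset\mathcal P$ be a finite family supported in a finite-dimensional subspace, with $\log\#\mathcal Q\ge C_*n\Psi_n(\mathcal P)$. If the tensors $c_k(\rho)$, $\rho\in\mathcal Q$, are $\delta$-separated for some $k$, then $R_n(\mathcal P)\ge c\,3^{-k}\delta^2$.

(c) If $\mathcal P$ contains $\delta_\theta$ for every $\theta\in\Theta$, then $R_n(\mathcal P)\ge cR_n^{\rm one}(\Theta)$.

*Proof.* (a) For $k\le K$, choose $\epsilon_k$ attaining the infimum within a factor $2$, and a minimal $\epsilon_k$-net $\mathcal N_k$ of $\mathcal C_k$. Since $|c_k|^2\le M^{2k}/k!\le e^{M^2}$, we may project the net onto the symmetric tensors of norm at most $e^{M^2/2}$.

Let $V_k$ be the set of normalized differences of distinct net points. For $v\in V_k$, the variable $I_k(v)(Y_i)$ has mean $\langle v,c_k(\rho)\rangle$. By Lemma 3(a), its variance is at most $\sigma_k^2=e^{M^2/2}3^k$.

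Put $J=\lceil8\log(n(\#\mathcal N_k)^2)\rceil$ and suppose first that $J\le n$. Form $J$ disjoint groups of $\lfloor n/J\rfloor$ observations, and let $z_v$ be a median of the group means of $I_k(v)$. By Chebyshev's inequality, each group mean errs by more than $t=\sigma_k\sqrt{8J/n}$ with probability at most $1/4$. Hoeffding's inequality and a union bound give
$$\mathbb P\Big\{\max_{v\in V_k}|z_v-\langle v,c_k(\rho)\rangle|>t\Big\}\le(\#\mathcal N_k)^2e^{-J/8}\le\frac1n.$$

Let $\hat c_k$ minimize $\max_v|z_v-\langle v,a\rangle|$ over $a\in\mathcal N_k$. Outside the exceptional event, the net point $a^*$ closest to $c_k(\rho)$ has objective at most $\epsilon_k+t$. Testing in the direction of $\hat c_k-a^*$ gives $|\hat c_k-a^*|\le2(\epsilon_k+t)$. Hence
$$\mathbb E|\hat c_k-c_k(\rho)|^2\le C3^k\Big(\epsilon_k^2+\frac{\log\#\mathcal N_k+L}{n}\Big).$$
If $J>n$, the choice $\hat c_k=0$ satisfies the same bound.

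For $k>K$, put $\hat c_k=0$. By (1),
$$\sum_{k>K}6^kM^{2k}/k!\le C/n.\tag{2}$$
Choose $\hat\rho\in\mathcal P$ minimizing $\sum_{k\ge1}6^k|c_k(\hat\rho)-\hat c_k|^2$ within $1/n$. This choice is measurable because $(\hat c_k)$ takes finitely many values. The triangle inequality gives $\mathbb E\Delta(\hat\rho,\rho)^2\le C\Psi_n$. Now apply Lemma 3(b) to $f_{\hat\rho}$ and $\eta_{\hat\rho}$.

(b) The nets partition $\mathcal P$ into at most $\prod_k\#\mathcal N_k$ cells. By (2) and Lemma 3(b), the KL divergence between two mixtures in one cell is at most $C\Psi_n$. Choose one member of each nonempty cell, and let $\bar P$ be the average of their $n$-sample laws. Every $n$-sample law from $\mathcal P$ has divergence from $\bar P$ at most
$$\sum_k\log\#\mathcal N_k+Cn\Psi_n\le C'n\Psi_n.$$
This also bounds the mutual information between the sample and a uniform member of $\mathcal Q$. Since $n\Psi_n\ge1$, Fano's inequality with $C_*=2C'+2$ shows that every test errs with average probability at least $1/2$.

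By Lemma 3(c), the family is $c3^{-k/2}\delta$-separated in each of the three distances listed there. Each loss dominates a constant times the square of one of those distances. Applying the testing bound to the member nearest to an estimate proves (b).

(c) Given an estimate, choose $\hat\theta$ from a countable dense subset of $\Theta$ so that $\delta_{\hat\theta}$ nearly minimizes the relevant distance to it. Since $c_1(\delta_\theta)=\theta$, the triangle inequality and Lemma 3(c) bound $|\hat\theta-\theta|^2$ by a constant times the loss, up to an arbitrarily small error. ∎

The terms $L/n$ contribute $n^{-1+o(1)}$ to $\Psi_n$. If $[\mathcal T_k]_p\le C^k$, then
$$\inf_\epsilon\big\{\epsilon^2+n^{-1}\log N(\mathcal C_k,\epsilon)\big\}\le2\big(C^k/\sqrt{k!}\big)^{\frac{2p}{2+p}}n^{-\frac2{2+p}},$$
and the right side is summable against $18^k$. Therefore
$$[\mathcal T_k]_p\le C^k\ \text{ for all }k\ge1\quad\Longrightarrow\quad\Psi_n(\mathcal P)\le C'n^{-\frac2{2+p}}.\tag{3}$$

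### A.2 Covering and Packing in Finite Dimension

**Lemma 1.** Uniformly over $1\le d\le n$, with $\gamma=\gamma(n,d)$,
$$\Psi_n(\mathcal P(B^d))\le\min\Big\{C\sqrt{d/n},\ n^{o(1)}(d/n)^{\frac1{2-\gamma}}\Big\}.$$

*Proof.* The set $\mathcal C_k$ lies in a ball of radius $e^{M^2/2}$ in dimension $D_k=\binom{d+k-1}k$. Lemma 4(i) and (iv) also give $[\mathcal T_k]_2\le C^k\sqrt d$. Use the volume bound at $\epsilon=n^{-1/2}$ in the first case and optimize $\epsilon$ in the second:
$$\inf_\epsilon\Big\{\epsilon^2+\frac{\log N(\mathcal C_k,\epsilon)}n\Big\}\le\min\Big\{\frac{CD_kL}n,\ C^k\sqrt{\frac d{n\,k!}}\Big\}.\tag{4}$$
Summing the second entry against $18^k$ proves the first bound.

For the other bound, put $A=L^k$ and note that $\max\{d,L\}=L^{1/\gamma}$. For $k\le K$, (1) gives
$$\frac1{k!}\le\frac{n^{o(1)}}A,\qquad D_k\le\frac{(d+k)^k}{k!}\le n^{o(1)}A^{\frac{1-\gamma}\gamma}.$$
Thus (4) is at most
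$$n^{o(1)}\min\Big\{A^{\frac{1-\gamma}\gamma}\frac dn,\ A^{-\frac12}\Big(\frac dn\Big)^{\frac12}\Big\}.$$
Bound the minimum by the geometric mean with weights $\gamma/(2-\gamma)$ and $2(1-\gamma)/(2-\gamma)$. The powers of $A$ cancel, leaving $(d/n)^{1/(2-\gamma)}$. Summing over $k\le K$ costs $n^{o(1)}$. ∎

**Lemma 2.** Let $1\le l\le m$, $d'\ge1$ and $0<\lambda\le1$. Suppose that $\mathcal P$ contains $(1-\lambda)\delta_0+\lambda\rho$ for every $\rho\in\mathcal P(B^{m+d'})$, and that
$$d'\binom ml\ge8C_*n\Psi_n(\mathcal P).$$
Then $R_n(\mathcal P)\ge\lambda^2(Cm)^{-l}$.

*Proof.* Let $x$ be uniform on $\{\pm1\}^m$ and write $x_S=\prod_{i\in S}x_i$. For a map $u:\{\pm1\}^m\to\{\pm1\}^{d'}$, let $\rho_u$ be the law of
$$\frac M{\sqrt2}\Big(\frac x{\sqrt m},\frac{u(x)}{\sqrt{d'}}\Big)\in B^{m+d'}.$$
Define a vector with $D=d'\binom ml$ coordinates by
$$a(u)_{S,j}=\frac{\mathbb E[x_Su_j(x)]}{\sqrt{d'}},\qquad \#S=l,\quad1\le j\le d'.$$
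Bessel's inequality gives $|a(u)|\le1$. Each pair $(S,j)$ corresponds to $(l+1)!$ entries of the moment tensor, so
$$|c_{l+1}(\rho_u)-c_{l+1}(\rho_{u'})|^2\ge(M^2/2)^{l+1}m^{-l}|a(u)-a(u')|^2.\tag{5}$$

Let $g$ be standard Gaussian in $\mathbb R^D$. The choice $u_j(x)=\operatorname{sgn}\sum_Sg_{S,j}x_S$ shows that
$$\mathbb E\max_u\langle g,a(u)\rangle\ge\sqrt{2D/\pi}\ge\tfrac34\sqrt D.$$
If $Q$ is a maximal $1/4$-separated subset of $\{a(u)\}$, the same expectation is at most $\sqrt{2\log\#Q}+\frac14\sqrt D$. Hence $\log\#Q\ge D/8$.

Mixing with $\delta_0$ multiplies $c_{l+1}$ by $\lambda$. The claim now follows from (5) and Proposition 1(b). ∎

We will use the following parameters. Fix $b>1$. For $2\le r\le n$, put
$$m=\lceil L^b\rceil,\qquad l=\Big\lceil\frac{\log r}{(b-1)\log L}\Big\rceil.$$
Then $l=O(L/\log L)$, and for large $n$,
$$\binom ml\ge\Big(\frac ml\Big)^l\ge L^{(b-1)l}\ge r,\qquad(Cm)^l\le n^{o(1)}r^{\frac b{b-1}}.\tag{6}$$

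### A.3 Theorem 1: Rates under Covariance Decay

**Part (a), upper bound.** Let $P$ be the projection onto the first $d=\lceil(L/C_2)^{1/\gamma}\rceil$ coordinates. For $\theta\in B$,
$$|\theta^{\otimes k}-(P\theta)^{\otimes k}|^2=|\theta|^{2k}-|P\theta|^{2k}\le kM^{2k-2}|\theta-P\theta|^2.$$
Writing $P\rho$ for the image of $\rho\in\mathcal E_\gamma$, we obtain
$$\sum_k|c_k(\rho)-c_k(P\rho)|^2\le C/n.\tag{7}$$
Consequently $\Psi_n(\mathcal E_\gamma)\le2\Psi_n(\mathcal P(B^d))+n^{-1+o(1)}$. Here $d=n^{o(1)}$ and $\gamma(n,d)\to\gamma$, so Lemma 1 gives
$$\Psi_n(\mathcal E_\gamma)\le n^{-\frac1{2-\gamma}+o(1)}.\tag{8}$$
Apply Proposition 1(a).

**Part (a), lower bound.** The class contains all point masses in $B^1$. Proposition 1(c) therefore gives $R_n\ge c/n$, which settles $\gamma=1$.

For $\gamma<1$, fix $1<b<1/\gamma$ and put
$$m=\lceil L^b\rceil,\qquad\lambda=\min\{1,C_1M^{-2}e^{-C_2m^\gamma}\}=n^{-o(1)}.\tag{9}$$
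For $\rho\in\mathcal P(B^{m+1})$, the distribution $(1-\lambda)\delta_0+\lambda\rho$ belongs to $\mathcal E_\gamma$. Indeed, its tail is at most $\lambda M^2$ at levels up to $m$, and zero afterwards.

Take $d'=1$ and $r=\max\{2,8C_*n\Psi_n(\mathcal E_\gamma)\}$. By (8), $r\le n^{(1-\gamma)/(2-\gamma)+o(1)}$. Lemma 2 and (6) give
$$R_n(\mathcal E_\gamma)\ge n^{-\frac{1-\gamma}{2-\gamma}\cdot\frac b{b-1}-o(1)}.$$
Letting $b\uparrow1/\gamma$ proves (a).

**Part (b), lower bound.** Let a linear estimator have worst-case risk $\mathsf R<\infty$. Put $\bar\Phi=\int\Phi\,d\mu$, and define an operator on $L^2(\mu)$ by
$$Tg=\int(\Phi(y)-\bar\Phi)g(y)\,d\mu(y).$$
The bias–variance decomposition at $\rho=\delta_0$ gives
$$\|\bar\Phi-1\|_2^2+\|T\|_{\rm HS}^2/n\le\mathsf R.$$
The mean of the estimator under $\rho$ is $\bar\Phi+T(f_\rho-1)$. Hence $\|(T-I)(f_\rho-1)\|_2\le2\sqrt{\mathsf R}$ for every $\rho\in\mathcal E_\gamma$.

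Keep $b,m,\lambda$ from (9). For $x\in\{\pm1\}^m$, apply this bound to $(1-\lambda)\delta_0+\lambda\delta_{\theta(x)}$, where $\theta(x)=Mx/\sqrt m$. Put $g_S=\mathbb E_x[x_Se_{\theta(x)}]$. Parseval's identity in $x$ gives, for $l\ge1$,
$$\lambda^2\sum_{\#S=l}\|(T-I)g_S\|_2^2\le4\mathsf R.$$

The function $g_S$ is odd in the coordinates in $S$ and even in the others, so these functions are orthogonal. Its inner product with $\prod_{j\in S}y_j$ is $(M/\sqrt m)^l$, so $\|g_S\|_2^2\ge(M^2/m)^l$. Sum the inequality $1\le2\|Tv\|_2^2+2\|(T-I)v\|_2^2$ over $v=g_S/\|g_S\|_2$:
$$\binom ml\le2n\mathsf R+8\lambda^{-2}(m/M^2)^l\mathsf R.$$
For $l=\lfloor L/(b\log L)\rfloor$, the left side is at least $n^{1-1/b-o(1)}$ and the right side is at most $n^{1+o(1)}\mathsf R$. Letting $b\uparrow1/\gamma$ gives $\mathsf R\ge n^{-\gamma-o(1)}$.

**Part (b), upper bound.** Take $d$ as in (7) and $l=\lfloor\gamma L/\log L\rfloor$. Estimate all Hermite coefficients of degree at most $l$ in the first $d$ variables by sample means, and the others by zero. By Lemma 3(a), (1) and (7), the risk is at most
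$$\frac{C3^l}n\sum_{k\le l}\frac{(d+k)^k}{k!}+\sum_{k>l}\frac{M^{2k}}{k!}+\frac Cn\le n^{-\gamma+o(1)}.$$

**Part (c).** Let $P_j$ project onto the first $2^j$ coordinates, with $P_{-1}=0$. Then
$$\theta^{\otimes k}=\sum_{j\ge0}\sum_{i=1}^k(P_j\theta)^{\otimes(i-1)}\otimes(P_j\theta-P_{j-1}\theta)\otimes(P_{j-1}\theta)^{\otimes(k-i)}.$$
For $\rho\in\mathcal M_\alpha$ we have $\int|P_j\theta-P_{j-1}\theta|\,d\rho\le C2^{-\alpha j}$. The integral of the $j$th term therefore lies in
$$G_j=C^k2^{-\alpha j}\operatorname{conv}\{v_1\otimes\cdots\otimes v_k:v_i\in\mathbb R^{2^j},\ |v_i|\le1\}.$$
For $p\ge2$, Lemma 4(i) and (iv) give $[G_j]_p\le C^k2^{-j(\alpha-1/p)}$. If also $p>1/\alpha$, Lemma 4(iii) gives $[\mathcal T_k]_p\le C^k$. The upper bound follows from (3) on letting $p\downarrow\max\{2,1/\alpha\}$.

For every $\gamma>0$, the class $\mathcal M_\alpha$ contains a class $\mathcal E_\gamma$ with suitable constants. Part (a) with $\gamma\downarrow0$ gives $R_n\ge n^{-1/2-o(1)}$. The class also contains the point masses on a small multiple of $\Theta_\alpha$. Proposition 1(c) and Pinsker's rate [20] give $R_n\ge cn^{-2\alpha/(2\alpha+1)}$. ∎

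### A.4 Theorem 2: Rates in Growing Dimension

The upper bounds follow from Lemma 1 and Proposition 1(a). For the lower bounds, put
$$d'=\lceil d/2\rceil,\qquad r=\max\{2,\ 16C_*n\Psi_n(\mathcal P(B^d))/d\}.$$
Lemma 2 applies with $\lambda=1$ whenever $m\le\lfloor d/2\rfloor$ and $\binom ml\ge r$.

(a) By passing to subsequences, it suffices to treat sequences $d=d(n)$ along which $\gamma=\gamma(n,d)$ converges to some $\gamma_0\in[0,1]$. If $\gamma_0=1$, the claimed rate is $n^{-1+o(1)}$, and $R_n\ge c/n$ suffices.

If $\gamma_0<1$, fix a finite $b$ with $1<b<1/\gamma_0$. Then $\lceil L^b\rceil\le\lfloor d/2\rfloor$ for large $n$. Lemma 1 gives $r\le n^{o(1)}(n/d)^{(1-\gamma)/(2-\gamma)}$. By (6),
$$R_n\ge n^{-o(1)}(d/n)^{\frac{1-\gamma}{2-\gamma}\cdot\frac b{b-1}}.$$
Let $n\to\infty$ and then $b\uparrow1/\gamma_0$. The exponent tends to $1/(2-\gamma_0)$, which proves the claim because $1/n\le d/n\le1$.

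(b) Lemma 1 gives $r\le C\sqrt{n/d}$. Take $l=\lceil1/a\rceil$ and $m=\lceil lr^{1/l}\rceil$. Then $\binom ml\ge r$, and $m\le Cn^{a/2}\le\lfloor d/2\rfloor$ for large $n$. Since $l$ is fixed, $R_n\ge(Cm)^{-l}\ge c/r\ge c\sqrt{d/n}$. ∎

### A.5 Theorem 3: Rates over Convex Sets

The lower bounds follow from Proposition 1(c) and from $R_n^{\rm one}(\Theta_\alpha)\asymp n^{-2\alpha/(2\alpha+1)}$ [20].

The upper bounds use one construction. Suppose that each $\theta\in\Theta$ is written measurably as $\sum_{j\ge0}\theta_{[j]}$, with $\theta_{[j]}\in A_j$ and $\sum_j\operatorname{rad}(A_j)<\infty$. For $\mathbf j\in\mathbb N_0^k$, put $|\mathbf j|=\sum_ij_i$. Expanding $\theta^{\otimes k}$ and integrating gives
$$\mathcal T_k\subset\sum_{\mathbf j}A_{\mathbf j},\qquad A_{\mathbf j}=\overline{\operatorname{conv}}(A_{j_1}\otimes\cdots\otimes A_{j_k}).\tag{10}$$

**Part (a): the entropy of $\Theta$.** Suppose that $R_n^{\rm one}(\Theta)\le C_0n^{-s}$ for all $n$. Put $p=2(1-s)/s$, so that $s=2/(2+p)$.

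For $\epsilon\le M$, let $Q\subset\Theta$ be $\epsilon$-separated and contained in a ball of radius $2\epsilon$. With $n_0=\lceil(16C_0/\epsilon^2)^{1/s}\rceil$ observations, some estimator has risk at most $\epsilon^2/8$. By Markov's inequality, it identifies each member of $Q$ with probability at least $1/2$. The pairwise KL divergences are at most $8n_0\epsilon^2$, so Fano's inequality gives
$$\log\#Q\le16n_0\epsilon^2+2\log2\le C\epsilon^{-p}.$$
Thus $\log N(\Theta,\epsilon)\le\log N(\Theta,2\epsilon)+C\epsilon^{-p}$. Summing over dyadic scales gives $[\Theta]_p<\infty$.

By (3), it remains to prove $[\mathcal T_k]_{p'}\le C^k$ for $p'>p$ arbitrarily close to $p$.

**Part (a): the case $p\ge2$.** Let $\pi_j\theta$ be a nearest point in a minimal $M2^{-j}$-net of $\Theta$, with $\pi_0\theta=0$. Take $\theta_{[j]}=\pi_{j+1}\theta-\pi_j\theta$. The set $A_j$ of these increments has radius at most $C2^{-j}$, and $\log\#A_j\le C2^{jp}$. Hence $w(A_j)\le C2^{-j+jp/2}$. Lemma 4(iv) gives
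$$\operatorname{rad}(A_{\mathbf j})\le C^k2^{-|\mathbf j|},\qquad w(A_{\mathbf j})\le C^k2^{-|\mathbf j|+p|\mathbf j|/2}.$$
By Lemma 4(i), $[A_{\mathbf j}]_{p'}\le C^k2^{-(1-p/p')|\mathbf j|}$. The sum in Lemma 4(iii) is then bounded by a product of $k$ geometric series, and $[\mathcal T_k]_{p'}\le C^k$.

**Part (a): the case $p<2$.** Fix $p<p_1<p'<2$ and put $\kappa=1/p_1-1/2>0$. For any $\theta_0\in\Theta$, the set
$$\Theta'=[-1,1]\theta_0+\Theta-\Theta$$
is compact, convex and symmetric. It contains $\Theta$, and $[\Theta']_p<\infty$.

Lemma 5 provides subspaces $E_j$ with $\dim E_j\le2^j$ and $w(P_{E_j^\perp}\Theta')\le C2^{-\kappa j}$. Put $F_j=E_0+\cdots+E_j$, $F_{-1}=\{0\}$ and
$$A_j=(P_{F_j}-P_{F_{j-1}})\Theta'.$$
Orthogonal projections do not increase Gaussian width, and a symmetric set has radius at most $\sqrt{\pi/2}$ times its width. Therefore $A_j$ has dimension at most $2^{j+1}$, and its radius and width are at most $C2^{-\kappa j}$. For the same reason $P_{F_j}\theta\to\theta$ on $\Theta'$, so (10) applies.

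The set $A_{\mathbf j}$ has dimension at most $2^{k+|\mathbf j|}$. By Lemma 4(iv), its width is at most $C^k2^{-\kappa|\mathbf j|}$. Lemma 4(ii) gives
$$[A_{\mathbf j}]_{p'}\le C^k2^{-(1/p_1-1/p')|\mathbf j|},$$
and Lemma 4(iii) again yields $[\mathcal T_k]_{p'}\le C^k$.

Since $\Theta$ contains a segment, $R_n^{\rm one}(\Theta)\ge c/n$. The equality of exponents follows, and (a) is proved.

**Part (b).** Let $\theta_{[j]}$ consist of the coordinates $2^j,\ldots,2^{j+1}-1$. Take $A_j$ to be the ball of radius $M2^{-\alpha j}$ in these $2^j$ coordinates.

Given $\mathbf j$, let $j$ be its largest entry and $i$ the first position where it occurs. Let $\mathbf j'$ list the other entries, and put $h=|\mathbf j'|$ and $R=M^k2^{-\alpha h}$. Then $A_{\mathbf j}$ has dimension $2^{h+j}$, and
$$\operatorname{rad}(A_{\mathbf j})\le R2^{-\alpha j},\qquad w(A_{\mathbf j})\le C^kR2^{-\alpha j+j/2}.$$
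Lemma 4(ii), applied with the exponent $\tau=\min\{2,1/(2\alpha)\}$, gives
$$\log N(A_{\mathbf j},\delta)\le C^k2^{h(1-\tau/2)}\,2^j\,(R2^{-\alpha j}/\delta)^\tau.\tag{11}$$

Fix $i$ and $\mathbf j'$, and let $U_{i,\mathbf j'}$ be the sum of the sets $A_{\mathbf j}$ over the admissible values of $j$. Given $\epsilon>0$, let $J\ge0$ be the least integer with $R2^{-\alpha J}\le\epsilon$. Replace the terms with $j\ge J$ by zero, and cover those with $j<J$ at radius $\epsilon2^{-\alpha(J-j)/2}$. The total error is at most $C\epsilon$.

If $J=0$, one ball suffices. Otherwise $2^J\le2(R/\epsilon)^{1/\alpha}$. Since $3\alpha\tau/2\le3/4$, (11) gives
$$\log N(U_{i,\mathbf j'},C\epsilon)\le C^k2^{h(1-\tau/2)}\sum_{j<J}2^j2^{3(J-j)/4}\le C^k2^{-h\tau/2}\epsilon^{-1/\alpha}.$$
Thus $[U_{i,\mathbf j'}]_{1/\alpha}\le C^k2^{-\alpha\tau|\mathbf j'|/2}$. Summing over $i\le k$ and $\mathbf j'\in\mathbb N_0^{k-1}$ by Lemma 4(iii), we get $[\mathcal T_k]_{1/\alpha}\le C^k$. Now (3) and Proposition 1(a) give the rate $n^{-2\alpha/(2\alpha+1)}$. ∎

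## Appendix B. Context Embedding and Change of Measure

For real $q$, we have $\int e_\theta^q\,d\mu=e^{q(q-1)|\theta|^2/2}$. Jensen's inequality therefore gives, for $q\ge1$ and $\rho\in\mathcal P(B)$,
$$\|f_\rho\|_q\le e^{(q-1)M^2/2},\qquad\|1/f_\rho\|_q\le e^{(q+1)M^2/2}.\tag{12}$$
We also use Nelson's hypercontractive inequality [10, Chapter 5] in the form
$$\Big\|\sum_kI_k(a_k)\Big\|_4^2\le\sum_k3^k|a_k|^2.\tag{13}$$

**Lemma 3.** Let $\rho,\rho'\in\mathcal P(B)$ have mixture densities $f,f'$ and posterior means $\eta,\eta'$.

(a) For every symmetric unit $k$-tensor $v$, $\int I_k(v)^2f\,d\mu\le e^{M^2/2}3^k$.

(b) Each of the five losses of $(f',\eta')$ at $\rho$ is at most $C\Delta(\rho,\rho')^2$.

(c) If $\rho,\rho'$ are supported in a finite-dimensional subspace, then
$$|c_k(\rho)-c_k(\rho')|\le C3^{k/2}\min\Big\{\|f-f'\|_2,\ \|\sqrt f-\sqrt{f'}\|_2,\ \big\||\eta-\eta'|\big\|_{3/2}\Big\}.$$
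For an arbitrary estimate, each loss is at least a constant times the square of one of these three distances to the truth.

*Proof.* (a) The integral is at most $\|I_k(v)\|_4^2\|f\|_2$. Apply (12) and (13).

(b) Put $a_k=c_k(\rho)-c_k(\rho')$. By (13), $\|f-f'\|_4\le\Delta$. This bounds the $L^2$ loss, and also
$$\|\sqrt f-\sqrt{f'}\|_2^2\le\mathrm{KL}(f\|f')\le\chi^2(f\|f')\le\|f-f'\|_4^2\|1/f'\|_2\le C\Delta^2.$$
The squared norms of the degree-$(k-1)$ components of the coordinates of $\nabla f-\nabla f'$ sum to $k|a_k|^2$. Hence
$$\big\||\nabla f-\nabla f'|\big\|_4^2\le\sum_j\|\partial_jf-\partial_jf'\|_4^2\le\sum_kk3^{k-1}|a_k|^2\le\Delta^2.$$
Now $f(\eta'-\eta)=\nabla f'-\nabla f+(f-f')\eta'$ and $|\eta'|\le M$. So the regret is at most $(1+M)^2\Delta^2\|1/f\|_2$.

(c) For a symmetric unit tensor $v$,
$$\langle v,a_k\rangle=\int I_k(v)(f-f')\,d\mu\le3^{k/2}\|f-f'\|_{4/3}.$$
It suffices to bound this norm by each distance. For $L^2$ this is immediate. For the Hellinger distance, use (12) and
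$$\|f-f'\|_{4/3}\le\|\sqrt f-\sqrt{f'}\|_2\,\|\sqrt f+\sqrt{f'}\|_4.$$

For the third distance, let $g=\log(f/f')$ and $\bar g=\int g\,d\mu$. Then $g$ is a smooth Lipschitz function of finitely many Gaussian variables, with gradient $\eta-\eta'$. The Maurey–Pisier inequality [21, Theorem 2.2] gives
$$\|g-\bar g\|_{3/2}\le\frac\pi2\big\||\eta-\eta'|\big\|_{3/2}.$$
By Jensen's inequality, $\int\log f\,d\mu$ and $\int\log f'\,d\mu$ lie in $[-M^2/2,0]$. So $|\bar g|\le M^2/2$. Using $|x-y|\le(x+y)|\log x-\log y|$ and Hölder's inequality,
$$\|f-e^{\bar g}f'\|_{4/3}\le\|f+e^{\bar g}f'\|_{12}\,\|g-\bar g\|_{3/2}\le C\big\||\eta-\eta'|\big\|_{3/2}.$$
Integrating $f-e^{\bar g}f'$ shows that $|1-e^{\bar g}|$ obeys the same bound. Therefore so does $\|f-f'\|_{4/3}$.

For the last assertion, KL and $\chi^2$ dominate the squared Hellinger distance. For the regret, Hölder's inequality gives
$$\big\||\hat\eta-\eta|\big\|_{3/2}^2\le\|1/f\|_3\int|\hat\eta-\eta|^2f\,d\mu.\qquad∎$$

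## Appendix C. Examples of Signal Classes

**Example 1: monotone curves.** Identify $L^2[0,1]$ with $\ell^2$, and let $\Theta$ be the nondecreasing functions with values in $[-M,M]$. This set is compact and convex. Its entropy is of order $1/\epsilon$, so $R_n^{\rm one}(\Theta)\asymp n^{-2/3}$; see [25, 26]. Theorem 3 gives the minimax rate $n^{-2/3+o(1)}$ for an arbitrary population of monotone curves.

**Example 2: convexity cannot be dropped.** Let $\Theta=\{0\}\cup\{a_jv_j:j\ge1\}$, where $(v_j)$ is the standard basis and $a_j=M/\log(j+2)$. Then $R_n^{\rm one}(\Theta)\le Cn^{-2/3}$, but $R_n(\mathcal P(\Theta))\ge cn^{-1/2}/\log^2n$.

*Proof.* We have $[\Theta]_1<\infty$, which gives the first bound [2, 26]. Also $w(\Theta)<\infty$. Lemma 4(i) and (iv) with (3) give $\Psi_n(\mathcal P(\Theta))\le Cn^{-1/2}$.

For $J\ge8$, the Varshamov–Gilbert bound provides at least $2^{J/8}$ vectors $z\in\{0,1\}^J$ at mutual Hamming distance at least $J/8$. The means of the distributions $J^{-1}\sum_{j\le J}\delta_{z_ja_jv_j}$ are at squared distance at least $a_J^2/(8J)$. Apply Proposition 1(b) with $k=1$ and $J=\lceil C'\sqrt n\rceil$ for a large $C'$. ∎

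## Appendix D. Covering Numbers and Gaussian Widths

For a bounded subset $A$ of a Hilbert space, let $\operatorname{rad}(A)=\sup_{a\in A}|a|$ and $w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, where $g$ is standard Gaussian. Neither changes on passing to the closed convex hull. We write $A_1\otimes\cdots\otimes A_k$ for the set of elementary tensors with factors in the $A_i$.

**Lemma 4.**

(i) For $p\ge2$, $[A]_p^p\le Cw(A)^2\operatorname{rad}(A)^{p-2}$.

(ii) If $A$ lies in a subspace of dimension $D$ and $0<p\le2$, then $[A]_p\le C_pD^{1/p-1/2}w(A)$.

(iii) If $\sum_i\operatorname{rad}(A_i)<\infty$ and $q=p/(1+p)$, then $[\sum_iA_i]_p^q\le\sum_i[A_i]_p^q$.

(iv) $w(A_1\otimes\cdots\otimes A_k)\le2^{k/2}\sum_iw(A_i)\prod_{l\ne i}\operatorname{rad}(A_l)$.

*Proof.* (i) Sudakov's inequality states that $\log N(A,\epsilon)\le Cw(A)^2/\epsilon^2$ [22, Chapter 5]. One ball suffices when $\epsilon\ge\operatorname{rad}(A)$.

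(ii) Put $\epsilon_0=w(A)/\sqrt D$. For $\epsilon\ge\epsilon_0$, Sudakov's inequality gives $\log N(A,\epsilon)\le CD(\epsilon_0/\epsilon)^2$. For $\epsilon<\epsilon_0$, refining an $\epsilon_0$-net by the volume bound gives $\log N(A,\epsilon)\le CD+D\log(3\epsilon_0/\epsilon)$. Both bounds are at most $C_pD(\epsilon_0/\epsilon)^p$.

(iii) For a finite sum, put $S=\sum_i[A_i]_p^q$ and cover $A_i$ at radius $\epsilon[A_i]_p^q/S$. The radii add up to $\epsilon$, and the entropies add up to at most $S^{p+1}\epsilon^{-p}$. The infinite case follows because the radius of the tail tends to zero.

(iv) This is a form of Chevet's inequality. For two factors,
$$|a\otimes b-a'\otimes b'|^2\le2\operatorname{rad}(A_2)^2|a-a'|^2+2\operatorname{rad}(A_1)^2|b-b'|^2.$$
The Sudakov–Fernique comparison gives the claim with constant $\sqrt2$. Induct on $k$. ∎

**Lemma 5.** Let $\Theta\subset\ell^2$ be compact, convex and symmetric, with $[\Theta]_p<\infty$ for some $p<2$. For every $m\ge1$ there is a subspace $E$ of dimension less than $m$ such that
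$$w(P_{E^\perp}\Theta)\le Cm^{1/2-1/p}\log(2m).$$

*Proof.* We use a theorem of Pisier [22, Theorem 9.1], in the form given in [16, Section 2]. For a compact operator $u$ from a Hilbert space to a Banach space, let $\ell(u)=(\mathbb E\|ug\|^2)^{1/2}$. Let $e_j(u^*)$ be the dyadic entropy numbers of its adjoint. Then, with universal constants,
$$\inf_{\operatorname{rank}v<m}\ell(u-v)\le C\sum_{j\ge cm}j^{-1/2}(1+\log j)\,e_j(u^*).$$

Take $u:\ell^2\to C(\Theta)$ with $ux=\langle x,\cdot\rangle$. Its adjoint maps the unit ball onto $\Theta$, because $\Theta$ is compact, convex and symmetric. Hence $e_j(u^*)\le Cj^{-1/p}$, and the right side is at most $Cm^{1/2-1/p}\log(2m)$.

Choose $v$ nearly attaining the infimum, and let $E=(\ker v)^\perp$. Then $uP_{E^\perp}=(u-v)P_{E^\perp}$, so
$$w(P_{E^\perp}\Theta)\le\ell(uP_{E^\perp})\le\ell(u-v).\qquad∎$$
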